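\documentclass{article}
\usepackage[letterpaper, margin=0.8in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\RK}{\mathsf{RK}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\Var}{Var}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\variance}{variance}

\title{The Size of a Metric-Fair Derandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

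\begin{document}
\maketitle

\begin{abstract}
A derandomization of a stochastic classifier $f:X\to[0,1]$ is a family of deterministic classifiers, one of which is drawn and deployed. Wu, Chen, and Liu showed that a family with additive unfairness $\beta$ needs at least $1/\beta$ members. They also used locality-sensitive hashing (LSH) to build a fair, low-variance family, sampled with $O(n)$ random bits in Euclidean dimension $n$. We ask how large a fair, low-variance family has to be, and find that the answer is topological. On any compact metric space of covering dimension $n$, for small errors and an unrestricted Lipschitz constant, the least size lies between $\frac{n+1}{2\beta}$ and $\frac{n+O(\sqrt n)}{2\beta}$. For the angular, Euclidean, and $L_1$ distances, size $\Theta(n/\beta)$ is attained with a dimension-free loss in the Lipschitz constant. For every LSHable metric, a family of size nearly linear in the metric entropy and in $1/\beta$ essentially matches the LSH guarantees, constants included. The constructions are oblivious to $f$ and to the data distribution.
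\end{abstract}

\section{Introduction}
We consider the number of deterministic classifiers needed to stand in for a stochastic one. Given $f:X\to[0,1]$, a model designer prepares a family $\calF$ of functions $\fhat:X\to\{0,1\}$ and deploys a uniformly random member. The deployed classifier should accept about the same fraction of any population as $f$ does. It should also be unlikely to separate similar individuals, in the sense of \emph{metric fairness} \cite{DHPRZ}:
\[
\Pr_{\fhat\sim\calF}\big[\fhat(x)\ne\fhat(y)\big]\le\alpha\cdot d(x,y)+\beta .
\]
A small family is useful because each of its members can be audited before the draw, and because the draw takes only $\log_2|\calF|$ bits.

Cotter, Gupta, and Narasimhan \cite{CGN} obtained low variance by hashing individuals to pairwise-independent thresholds. Wu, Chen, and Liu \cite{WCL} made this approach fair by first applying a locality-sensitive hash. Their family $\calF_\LS$ increases $\alpha$ by at most $1/2$, and for Euclidean distance in $\RR^n$ they sample its inner hash with $O(n)$ bits. They also proved that finiteness alone causes some unfairness: on a convex domain, a nontrivial family has $\beta\ge1/|\calF|$, whatever $\alpha$ is \cite[Proposition 2.4]{WCL}.

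This last bound is attained by thresholding $f$ at $|\calF|$ evenly spaced values. But those classifiers treat all individuals with the same score alike, so their variance is high. If low variance is also required, these results leave the least size anywhere between $1/\beta$ and an exponential in $n$. To our knowledge, this gap has not been studied.

\subsection{Our Contributions}
We show that low variance multiplies the unavoidable unfairness by half the dimension.
\begin{enumerate}
\item A family whose variance is within a small constant of that of $\calF_\LS$ has $\beta\ge\frac{n+1}{2|\calF|}$ for every $\alpha$, where $n$ is the dimension of $X$ at a fixed scale (Theorem~\ref{thm:lower}). On the sphere, a family with $\beta\le\frac{n}{32|\calF|}$ treats exponentially many mutually distant individuals almost as one (Proposition~\ref{prop:sphere}).

\item We introduce \emph{ranked hashing}. For every LSHable metric, it recovers the guarantees of $\calF_\LS$ up to arbitrarily small relative error and additive error $O(\epsilon)$ (Theorem~\ref{thm:lsh}). On the standard $n$-dimensional spaces it uses $O(\frac n\epsilon\log^3\frac1\epsilon)$ classifiers. The draw then takes $\log_2(n/\epsilon)+O(\log\log\frac1\epsilon)$ bits, which is optimal up to the last term.

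\item For the angular metric and for every norm that embeds in $L_1$, we remove the logarithms at the price of a dimension-free increase in $\alpha$. The least size is then $\Theta(n/\beta)$ (Theorem~\ref{thm:tight}).

\item When $\alpha$ is unrestricted, as in \cite[Proposition 2.4]{WCL}, the factor $1/2$ is sharp. On every compact metric space of covering dimension $n$, the least size is $\frac{n+O(\sqrt n)}{2\beta}$ once the errors are small (Theorem~\ref{thm:sharp}). This follows from a repair lemma that applies to arbitrary families.
\end{enumerate}

For comparison, subsampling $\calF_\LS$ with a union bound over a net, as in Newman's theorem \cite{New}, gives a size quadratic in $1/\epsilon$. Related upper bounds are known for binary embeddings \cite{PV,DMS}. Lower bounds for such embeddings \cite{YCP,DS} use the requirement that distances be recoverable to a given accuracy. In our setting the accuracy stays fixed while $\beta\to0$, and the only constraint at small scales is that close points be treated alike.

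\subsection{Preliminaries}
Throughout, $(X,d)$ is a metric space with $d\le1$, and $C$ denotes an absolute constant that may change between statements. Classifiers and distributions are Borel. A \emph{family} of size $m$ is a list $\calF=(\fhat_1,\dots,\fhat_m)$, possibly with repetitions. The \emph{profile} of $x$ is $\Phi(x):=(\fhat_1(x),\dots,\fhat_m(x))\in\{0,1\}^m$.

\paragraph{Output approximation:}
As in \cite{WCL}, let
\[
\bias(\fhat,f,x):=\E_{\fhat\sim\calF}[\fhat(x)]-f(x)
\qquad\text{and}\qquad
\variance(\fhat,\calD):=\Var_{\fhat\sim\calF}\Big(\E_{x\sim\calD}[\fhat(x)]\Big).
\]
The metric $d$ is \emph{LSHable} if some random hash $h$ satisfies $\Pr[h(x)\ne h(y)]=d(x,y)$ for all $x,y$ \cite{Cha}. A member of $\calF_\LS$ accepts $x$ when $U(h(x))\le f(x)$, where $U$ assigns pairwise-independent uniform thresholds to the buckets. With thresholds of infinite precision, its variance is exactly
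\[
V(f,\calD):=\E_{x,y\sim\calD}\big[(1-d(x,y))\,K(f(x),f(y))\big],
\qquad K(p,q):=\min(p,q)\cdot\min(1-p,1-q).
\]
In particular, $V$ is at most the bound in \cite[Theorem 3.2]{WCL}. We use $V$ as the benchmark for every metric, LSHable or not.

\begin{definition}[$\gamma$-accuracy]
A family is \emph{$\gamma$-accurate} for $f$ if $|\bias(\fhat,f,x)|\le\gamma$ for every $x$, and $\variance(\fhat,\calD)\le V(f,\calD)+\gamma$ for every distribution $\calD$.
\end{definition}

Expanding the variance as an average of covariances gives
\begin{equation}\label{eq:var}
\variance(\fhat,\calD)
=\E_{x,y}\left[\frac{\langle\Phi(x),\Phi(y)\rangle}m-\frac{\|\Phi(x)\|_1\|\Phi(y)\|_1}{m^2}\right]
=\E_x\Var_{\fhat}\big(\fhat(x)\big)-\frac12\E_{x,y}\Var_{\fhat}\big(\fhat(x)-\fhat(y)\big).
\end{equation}
By the first form, changing every profile in at most $\rho m$ coordinates changes the variance by at most $4\rho$.

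\paragraph{Individual fairness:}
The classifier $f$ is \emph{$(\alpha,\beta,d)$-fair} if $|f(x)-f(y)|\le\alpha d(x,y)+\beta$ for all $x,y$. A family is $(\alpha,\beta,d)$-fair if $\frac1m\|\Phi(x)-\Phi(y)\|_1$ obeys the same bound.

\begin{definition}[Jump]
The \emph{jump} of a family, or of its profile map, is the integer
\[
J:=\min_{\delta>0}\ \max_{d(x,y)\le\delta}\|\Phi(x)-\Phi(y)\|_1 .
\]
\end{definition}

A family is $(\alpha,\beta,d)$-fair for some finite $\alpha$ if and only if $\beta\ge J/m$. For the ``if'' direction, take $\alpha\geq1/\delta$ for a minimizing $\delta$.

The jump is a version of the modulus of discontinuity of Dubins and Schwarz \cite{DuS}. They and later authors \cite{ABC,AFH} bound that modulus by passing to a continuous map and applying a topological obstruction, and we follow the same plan. Dimension is also known to force many distinct outputs near some point in rounding schemes \cite{VDP}. Counting outputs is not enough here, since many distinct profiles can be pairwise at Hamming distance two.

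\paragraph{Dimension:}
For compact $X$ and $r>0$, let $\dim_rX$ be the least dimension of a compact polyhedron $P$ admitting a continuous map $g:X\to P$ with $g(x)\ne g(y)$ whenever $d(x,y)\ge r$. This is the width dimension of \cite{Gro99}. By Alexandroff's theorem, it increases to the covering dimension of $X$ as $r\to0$ \cite{HW}. The following estimates are of a standard kind, and we prove them in Appendix~\ref{app:dim}.

\begin{lemma}[Three feature spaces]\label{lem:dim}
Let $n\ge2$.
\begin{itemize}
\item The \emph{ball} of diameter $1$ in any $n$-dimensional normed space has $\dim_r=n$ for $r\le1/2$.
\item The \emph{sphere} in $\RR^n$, with $d=\mathrm{angle}/\pi$, has $\dim_r=n-1$ for $r\le1/3$.
\item The \emph{cube} $[0,1]^n$, with $d(x,y)=\|x-y\|_1/n$, has $\dim_r\ge(1-2r)n$.
\end{itemize}
\end{lemma}

\section{Family Size Versus Fairness}
We first show that a family with a small jump can only distinguish individuals along a few dimensions, however many members it has.

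\begin{lemma}[Small jumps collapse dimension]\label{lem:collapse}
Let $X$ be compact, let $\Phi:X\to\{0,1\}^m$ have jump $J$, and let $k\ge\max(1,2J)$ be an integer. There is a continuous map $g$ from $X$ to a compact polyhedron of dimension at most $k-1$ such that
\[
g(x)=g(y)\quad\Longrightarrow\quad\|\Phi(x)-\Phi(y)\|_1\le4J .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Average the profiles over tiny neighborhoods to get a continuous map $u:X\to[0,1]^m$. A coordinate with $u_i(x)\approx1/2$ separates two random neighbors of $x$ about half the time, so fewer than $k$ coordinates can be of this kind. Pushing all other coordinates to $0$ or $1$ moves the image into the $(k-1)$-skeleton of the cube. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\subsection{A Lower Bound on Family Size}
If $k\le\dim_rX$, the map $g$ must identify two distant individuals. A population consisting of these two then has too much variance.

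\begin{theorem}[Accurate fair families are large]\label{thm:lower}
Let $X$ be compact with $\dim_rX=n\ge1$, and suppose $f(1-f)\ge s$ on $X$. Let $\calF$ be $\gamma$-accurate for $f$ and $(\alpha,\beta,d)$-fair for some $\alpha$, where $\beta+2\gamma<rs/2$. Then
\[
|\calF|\ge\frac{n+1}{2\beta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Some hypothesis on $f$ is needed, since a deterministic $f$ is its own derandomization. If $f$ is stochastic only on part of $X$, the theorem can be applied to a compact subset of that part.

\begin{example}
Take $f\equiv1/2$ on the sphere in $\RR^{768}$, with $\beta=\gamma=1/100$. The bound of \cite{WCL} requires $100$ classifiers. Theorem~\ref{thm:lower}, with $r=1/3$ and $s=1/4$, requires $38{,}400$.
\end{example}

\subsection{Large Populations}
One might hope to avoid the bound by asking for low variance only on well-dispersed populations. This saves at most a constant factor.

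\begin{proposition}[Exponentially many individuals treated as one]\label{prop:sphere}
Let $n\ge16$, and let $\calF$ be a family of size $m$ on the sphere in $\RR^n$ with jump $J\le n/32$. There is a set of at least $\frac12e^{n/8}$ points, pairwise at distance at least $1/6$, whose uniform distribution $\calD$ satisfies
\[
\variance(\fhat,\calD)\ge\E_{x\sim\calD}\Var_{\fhat}\big(\fhat(x)\big)-\frac{2J}m .
\]
\end{proposition}

Averaging over this population therefore reduces the variance by at most $2\beta$. The proof, in Appendix~\ref{app:sphere}, combines Lemma~\ref{lem:collapse} with Gromov's waist theorem.

\section{Small Families via Ranked Hashing}
Fix hash functions $h_1,\dots,h_m$ from $X$ to a finite set of integers. Let $U_1,\dots,U_m$ be independent random functions, each with pairwise-independent values uniform on $[0,1]$. For instance, take $U_i(b)=a_ib+c_i\bmod1$ with $a_i,c_i$ uniform. Put
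\[
T_i(x):=U_i(h_i(x))
\qquad\text{and}\qquad
\bar d(x,y):=\tfrac1m\,\#\{i:h_i(x)\ne h_i(y)\}.
\]
Let $\lfloor mp\rceil$ be the integer nearest to $mp$. Let $\Psi(x,p)\in\{0,1\}^m$ mark the $\lfloor mp\rceil$ indices with the smallest values $T_i(x)$, breaking ties by index. The \emph{ranked family} is
\[
\calF_\RK:=(\fhat_1,\dots,\fhat_m),\quad\text{where}\quad\fhat_i(x):=\Psi_i(x,f(x)).
\]
If classifier $i$ compared $f(x)$ with $T_i(x)$ directly, as in $\calF_\LS$, the bias would be of order $1/\sqrt m$. Using the rank of $T_i(x)$ removes this fluctuation. The device comes from order sampling and bottom-$k$ sketches \cite{Ros,CK}; here it is the classifiers that are ranked, separately for each individual. The map $\Psi$ does not depend on $f$.

\subsection{Output Approximation and Fairness}
The first guarantee holds for all choices of the thresholds.

\begin{lemma}\label{lem:det}
The ranked family has $|\bias(\fhat,f,x)|\le\frac1{2m}$, and
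\[
\tfrac1m\|\Psi(x,p)-\Psi(y,q)\|_1\le|p-q|+2\bar d(x,y)+\tfrac1m .
\]
\end{lemma}

\begin{proof}
The bias bound is immediate. Let $N_{10}$ count the indices marked by $\Psi(x,p)$ alone, and $N_{01}$ those marked by $\Psi(y,q)$ alone. Then
\begin{equation}\label{eq:min}
N_{10}+N_{01}=|N_{10}-N_{01}|+2\min(N_{10},N_{01})\le m|p-q|+1+2\min(N_{10},N_{01}).
\end{equation}
Among indices with $h_i(x)=h_i(y)$, the two marked sets are initial segments of the same order, so one contains the other. Hence the minimum is at most $m\bar d(x,y)$.
\end{proof}

The second guarantee holds for most thresholds, simultaneously for all scores and populations.

\begin{lemma}\label{lem:random}
Let $\eta,\gamma\in(0,1/4]$. Suppose $(h_1,\dots,h_m)$ takes at most $N$ values on $X$, and
\[
m\ge C\eta^{-3}\gamma^{-1}\log^2(1/\gamma)\log(N/\gamma).
\]
With probability at least $0.9$ over $U_1,\dots,U_m$, both of the following hold.
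\begin{itemize}
\item (Fairness) For all $x,y,p,q$, \ $\frac1m\|\Psi(x,p)-\Psi(y,q)\|_1\le|p-q|+(\frac12+\eta)\bar d(x,y)+\gamma$.
\item (Variance) For every distribution $\nu$ on $X\times[0,1]$,
\[
\Var_{i\sim[m]}\Big(\E_\nu\Psi_i\Big)\le(1+\eta)\E_{(x,p),(y,q)\sim\nu}\big[(1-\bar d(x,y))K(p,q)\big]+\gamma .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch]
Ranking amounts to ordinary thresholding at a slightly perturbed score. The perturbation depends on the thresholds, but this does no harm if we prove a bound that is uniform over scores. To obtain one, we count the classifiers whose aggregate error exceeds $\theta$, replacing the population by about $\theta^{-2}$ samples, and then sum over geometrically spaced $\theta$. This is Maurey's empirical method, used at several scales as in proofs of the restricted isometry property \cite{RV,HR}. See Appendix~\ref{app:random}.
\end{proof}

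Drawing the $h_i$ from an LSH family gives the following result, proved in Appendix~\ref{app:upper}.

\begin{theorem}[The LSH guarantees with few classifiers]\label{thm:lsh}
Let $\eta,\epsilon\in(0,1/4]$, let $d$ be LSHable, and suppose $N$ balls of radius $\epsilon$ cover $X$. For every
\[
m\ge C\eta^{-3}\epsilon^{-1}\log^2(1/\epsilon)\log(N/\epsilon),
\]
there is a single $\Psi$ with the following property. For every $(\alpha,\beta,d)$-fair $f$, the ranked family is $(\alpha+\frac12+\eta,\ \beta+5\epsilon,\ d)$-fair, and for all $x$ and $\calD$,
\[
|\bias(\fhat,f,x)|\le\frac1{2m}
\qquad\text{and}\qquad
\variance(\fhat,\calD)\le(1+\eta)V(f,\calD)+5\epsilon .
\]
\end{theorem}

The sphere and the cube are LSHable \cite{Cha,IM} and have $\log N=O(n\log\frac1\epsilon)$. For a small constant $\eta$ and $\beta=0$, Theorem~\ref{thm:lower} shows that this size is optimal up to a factor $O(\log^3\frac1\epsilon)$.

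\subsection{Optimal Family Size}
The boundaries of independently drawn hashes can cluster by chance. To prevent this, we lay down evenly spaced walls and randomize only which classifier owns each wall. The result is a stratified relative of random binning \cite{RaR}.

Let $A:X\to\RR^M$ satisfy $\|A(x)\|_1\le R$ for all $x$, where $R\ge1$. A \emph{wall} is a pair $(j,t)$ with $j\in[M]$ and $t$ an integer in $[-mR,mR]$. Give each wall an independent uniform label in $[m]$. Let $h_i(x)$ encode the bits $\one\{A_j(x)\ge t/m\}$ over all walls labeled $i$.

\begin{proposition}[Wall hashing]\label{prop:walls}
For $\gamma\in(0,1/4]$ there is a constant $C_{R,\gamma}$ such that, whenever $m\ge C_{R,\gamma}M$, some choice of labels and thresholds satisfies
\begin{align*}
\tfrac1m\|\Psi(x,p)-\Psi(y,q)\|_1&\le|p-q|+2\|A(x)-A(y)\|_1+\frac{2M+1}m&&\text{for all }x,y,p,q,\\
\Var_{i\sim[m]}\Big(\E_\nu\Psi_i\Big)&\le\E_{(x,p),(y,q)\sim\nu}\big[e^{-\|A(x)-A(y)\|_1}K(p,q)\big]+\gamma&&\text{for all }\nu .
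\end{align*}
\end{proposition}

To apply this with $M=O(n)$, we use the theorem of Reis and Rothvoss \cite[Theorem 3]{ReR} that every $n$-dimensional subspace of $L_1$ embeds linearly into $\ell_1^{O(n)}$ with distortion at most $2$. The Euclidean case is classical \cite{FLM}.

\begin{theorem}[Optimal size with dimension-free fairness]\label{thm:tight}
Let $X$ be the sphere, the cube, or the ball of an $n$-dimensional subspace of $L_1$, as in Lemma~\ref{lem:dim}. Let $\gamma\in(0,1/4]$ and $m\ge C_\gamma n$, where $C_\gamma$ depends only on $\gamma$. There is a single $\Psi$ such that, for every $(\alpha,\beta,d)$-fair $f$, the ranked family is $\gamma$-accurate and
\[
\Big(\alpha+8\ln\frac1\gamma,\ \ \beta+\frac{Cn}m,\ \ d\Big)\text{-fair}.
\]
In particular, let $f$ be $(\alpha,0,d)$-fair with $f(1-f)\ge s>0$, and let $\gamma\le s/32$. For all $0<\beta\le\beta_0(\gamma)$, the smallest $\gamma$-accurate $(\alpha+8\ln\frac1\gamma,\beta,d)$-fair family has size $\Theta(n/\beta)$, with absolute implied constants.
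\end{theorem}

Both proofs are in Appendix~\ref{app:upper}.

\section{A Repair Lemma and the Sharp Constant}
The factor $1/2$ in Theorem~\ref{thm:lower} may look like slack. In general position, $n$ decision boundaries cross at a point, and individuals in opposite orthants at the crossing are separated by all $n$ classifiers. We now show that the crossings can be rebuilt so that only about half as many classifiers separate any sufficiently close pair.

\subsection{Repairing an Arbitrary Family}
\begin{lemma}[Repair]\label{lem:repair}
Let $P$ be a compact polyhedron of dimension at most $n$, where $n\ge1$, and let $\Phi:P\to\{0,1\}^m$ have jump $J$. There is a Borel map $\Phi':P\to\{0,1\}^m$ with jump at most $n/2+C\sqrt n$ such that $\|\Phi'(x)-\Phi(x)\|_1\le3J+n$ for every $x$.
\end{lemma}

\begin{proof}[Proof sketch]
After smoothing and a generic rounding, the profile on each small simplex is confined to a subcube of dimension at most $n$. Join two vertices of this subcube if they are within distance $n/2+C\sqrt n$. By Spencer's discrepancy theorem, any $2n$ vertices have a common neighbor, which makes the clique complex $(n-1)$-connected. We can therefore choose mutually close profiles consistently, one skeleton at a time. See Appendix~\ref{app:repair}.
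\end{proof}

This clique complex is a Vietoris--Rips complex of the hypercube. The idea of bounding its connectivity through common neighbors is due to Bendersky and Grbi\'c \cite{BG}. Their counting estimate would give $n/2+O(\sqrt{n\log n})$ here.

\subsection{Covering Dimension Determines Family Size}
Let $m^*(\beta,\gamma)$ be the least size of a family that is $\gamma$-accurate for $f$ and $(\alpha,\beta,d)$-fair for some finite $\alpha$.

\begin{theorem}[Sharp size]\label{thm:sharp}
Let $(X,d)$ be a compact metric space of covering dimension $n$, with $1\le n<\infty$, and let $f:X\to(0,1)$ be continuous. For every sufficiently small $\gamma>0$ there is $\beta_0>0$ such that
\[
\frac{n+1}{2\beta}\ \le\ m^*(\beta,\gamma)\ \le\ \frac{n+C\sqrt n}{2\beta}
\qquad\text{for all }0<\beta\le\beta_0 .
\]
\end{theorem}

The thresholds for $\gamma$ and $\beta$ depend on $X$ and $f$, but $C$ does not, and $d$ need not be LSHable. For the upper bound we map $X$ to a polyhedron, apply wall hashing there, and repair the result (Appendix~\ref{app:sharp}).

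\section{Discussion}
\paragraph{Discrete feature spaces}
The lower bound survives discretization. Suppose a family is $\gamma$-accurate and $(\alpha,\beta,d)$-fair only on a finite $\rho$-net of $X$. Extend both it and $f$ by moving each point to a nearest net point. The extension is $(\gamma+\rho/2)$-accurate and $(\alpha,\beta+2\alpha\rho,d)$-fair. When these parameters meet the hypothesis of Theorem~\ref{thm:lower}, we get $|\calF|\ge\frac{n+1}{2(\beta+2\alpha\rho)}$.

\paragraph{Preparing the family}
Our upper bounds use the probabilistic method. The hashes and thresholds are chosen once and then serve every $f$ and every population, including ones chosen with knowledge of them. Our bit counts refer to the draw from this fixed family. We do not give a deterministic way to find a good $\Psi$.

\paragraph{Future work: the constant and the Lipschitz parameter}
Theorem~\ref{thm:sharp} does not control $\alpha$, which may grow as $\beta$ shrinks, and we make no efficiency claim for the repair step. Theorem~\ref{thm:tight} controls $\alpha$ but loses a constant factor in size. We do not know whether size $(\frac12+o(1))\,n/\beta$ is compatible with a dimension-free $\alpha$.

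\appendix
\section{Omitted Proofs}

\subsection{Dimension of the Three Feature Spaces}\label{app:dim}
\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Let $X$ be the ball or the cube, let $k=\dim_rX$, and let $g:X\to P$ be a witness. By compactness, the images of pairs at distance at least $r$ are uniformly separated. We may therefore triangulate $P$ so finely that any two points mapped into the same open vertex star are at distance less than $r$.

For each vertex $v$ whose open star meets $g(X)$, pick a point $x_v$ mapped into that star. Define $\psi(x):=\sum_vb_v(g(x))\,x_v$, where the $b_v$ are barycentric coordinates. Then $\psi$ is continuous, $r':=\max_xd(x,\psi(x))<r$, and $\psi(X)$ lies in finitely many affine subspaces of dimension at most $k$.

For the ball, centered at $0$, take any $z$ with $\|z\|\le\frac12-r'$. The map $x\mapsto x+z-\psi(x)$ sends the ball into itself, so Brouwer's theorem gives $z\in\psi(X)$. Thus $\psi(X)$ has nonempty interior and $k\ge n$.

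For the cube, almost every $z\in(0,1)^n$ agrees with each point of $\psi(X)$ in at most $k$ coordinates. Fix such a $z$, and let $x$ be a fixed point of the map $x\mapsto x+z-\psi(x)$ followed by coordinatewise truncation to $[0,1]$. If $\psi_i(x)<z_i$ then $x_i=1$, and if $\psi_i(x)>z_i$ then $x_i=0$. Hence $|x_i-\psi_i(x)|\ge\min(z_i,1-z_i)$ for at least $n-k$ coordinates. Letting $z$ approach the center gives $r\ge\frac{n-k}{2n}$.

For the sphere, the map $x\mapsto(2x,\sqrt{1-4\|x\|_2^2})$ embeds the Euclidean ball of diameter $1$ in $\RR^{n-1}$. It sends pairs at distance at least $1/2$ to pairs at angle at least $\pi/3$, so $\dim_{1/3}\ge n-1$. The matching upper bounds hold because the ball and the sphere are homeomorphic to polyhedra of dimensions $n$ and $n-1$.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
Choose $\delta$ attaining the minimum in the definition of $J$. Cover $X$ by open balls of radius $\delta/2$ with centers $x_1,\dots,x_L$, and let $\phi_1,\dots,\phi_L$ be a subordinate partition of unity. Set
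\[
u(x):=\sum_a\phi_a(x)\,\Phi(x_a)\in[0,1]^m .
\]
The centers with $\phi_a(x)>0$ are within $\delta$ of $x$ and of one another. Therefore $\|u(x)-\Phi(x)\|_1\le J$, and
\begin{equation}\label{eq:fractional}
\sum_{i=1}^m2u_i(x)(1-u_i(x))=\sum_{a,b}\phi_a(x)\phi_b(x)\|\Phi(x_a)-\Phi(x_b)\|_1
\le J\Big(1-\sum_a\phi_a(x)^2\Big)\le\frac k2\Big(1-\frac1L\Big).
\end{equation}
Fix $\theta>0$ with $4\theta^2<1/L$. A coordinate with $|u_i(x)-\frac12|<\theta$ contributes more than $\frac12(1-\frac1L)$ to the left side of \eqref{eq:fractional}. So there are at most $k-1$ such coordinates.

Let $\chi$ equal $0$ on $[0,\frac12-\theta]$, equal $1$ on $[\frac12+\theta,1]$, and be linear in between. Put $g(x):=(\chi(u_i(x)))_{i\le m}$. This is a continuous map into the union of the faces of $[0,1]^m$ of dimension at most $k-1$.

If $g(x)=g(y)$, then $u_i(x)\ge\frac12$ exactly when $u_i(y)\ge\frac12$. Every $i$ with $\Phi_i(x)\ne\Phi_i(y)$ therefore satisfies $|\Phi_i(x)-u_i(x)|+|\Phi_i(y)-u_i(y)|\ge\frac12$. These quantities sum to at most $2J$, so there are at most $4J$ such indices.
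\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=|\calF|$, so that $J\le\beta m$. Suppose $2J\le n$. By Lemma~\ref{lem:collapse} with $k=n$ and the definition of $\dim_r$, there are $x,y$ with $d(x,y)\ge r$ and $\|\Phi(x)-\Phi(y)\|_1\le4J$.

Let $\calD$ be uniform on $\{x,y\}$, and let $\sigma^2:=\E_\calD[f(1-f)]\ge s$. Since $t(1-t)$ is $1$-Lipschitz on $[0,1]$, the bias bound and \eqref{eq:var} give
\[
\variance(\fhat,\calD)\ge\sigma^2-\gamma-\frac14\cdot\frac{4J}m\ge\sigma^2-\gamma-\beta .
\]
On the other hand, $K(p,q)\le\min\{p(1-p),q(1-q)\}$, so
\[
V(f,\calD)=\tfrac12\sigma^2+\tfrac12(1-d(x,y))K(f(x),f(y))\le(1-r/2)\sigma^2 .
\]
Accuracy now forces $rs/2\le\beta+2\gamma$, a contradiction. Hence $n+1\le2J\le2\beta m$.
\end{proof}

\subsection{Large Populations}\label{app:sphere}
We use Gromov's waist theorem \cite{Gro03,Mem}: every continuous map from $S^{n-1}$ to $\RR^\ell$, with $\ell\le n-1$, has a fiber whose $t$-neighborhood has at least the measure of the $t$-neighborhood of an equatorial $S^{n-1-\ell}$, for every angle $t>0$.

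\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Apply Lemma~\ref{lem:collapse} with $k=\lfloor n/16\rfloor$, and embed the resulting polyhedron in $\RR^\ell$ with $\ell=2k-1\le n/8$. Let $Y$ be the fiber given by the waist theorem. By Markov's inequality, its $\pi/6$-neighborhood has normalized measure at least
\[
\Pr_{x\sim S^{n-1}}\big[x_1^2+\dots+x_\ell^2\le\tfrac14\big]\ge1-\frac{4\ell}n\ge\frac12 .
\]
Let $S$ be a maximal subset of $Y$ with pairwise angles at least $\pi/6$. The caps of angular radius $\pi/3$ centered on $S$ cover this neighborhood. Each has measure at most $e^{-n/8}$ \cite[Lemma 2.2]{Bal}, so $|S|\ge\frac12e^{n/8}$. Any two profiles on $S$ are within distance $4J$, and \eqref{eq:var} gives the variance bound.
\end{proof}

\subsection{Analysis of Ranked Hashing}\label{app:random}
We use the following form of the Chernoff bound. Suppose indicators $Y_i$ satisfy $\E\prod_{i\in I}Y_i\le\prod_{i\in I}p_i$ for all $I$, and let $\Lambda=\sum_ip_i$. For $0<\eta\le1$ and $z>0$,
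\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_iY_i>(1+\eta)\Lambda+2z/\eta\Big]\le e^{-z}.
\end{equation}
This follows from $\E\prod_i(1+\eta Y_i)\le e^{\eta\Lambda}$ and $\ln(1+\eta)\ge\eta/(1+\eta)$. For independent $Y_i$ with means $p_i$, we also use the standard lower tail $\Pr[\sum_iY_i<(1-\eta)\Lambda-2z/\eta]\le e^{-z}$.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
It suffices to prove the claims with $O(\eta)$ and $O(\gamma)$ in place of $\eta$ and $\gamma$, assuming that $1/\gamma$ is an integer. Identify points that have the same value of $(h_1,\dots,h_m)$. Let $\Omega$ be the set of pairs $(x,t)$ with $t\in\{0,\gamma,2\gamma,\dots,1\}$, and put $L:=\ln(2N/\gamma)\ge\ln|\Omega|$.

\emph{Step 1: from ranks to thresholds.}
By the Chernoff bounds with $z=\eta\gamma m/2$ and a union bound, with probability at least $0.95$ the following hold for all $(x,t),(y,t')\in\Omega$ with $t\le t'$:
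\begin{gather}
\#\{i:T_i(x)\le t\}\ge((1-\eta)t-\gamma)m,\qquad
\#\{i:T_i(x)>t\}\ge((1-\eta)(1-t)-\gamma)m,\label{eq:e1}\\
\#\{i:t-\gamma<T_i(x)\le t\}\le3\gamma m,\label{eq:e2}\\
\#\{i:T_i(x)\le t,\ T_i(y)>t'\}\le\big((1+\eta)\bar d(x,y)/4+\gamma\big)m.\label{eq:e3}
\end{gather}
For \eqref{eq:e3}, the $i$th event is impossible if $h_i(x)=h_i(y)$, and otherwise has probability $t(1-t')\le1/4$.

Given $(x,p)$, let $t=t(x,p)$ be the least grid value with $\#\{i:T_i(x)\le t\}\ge\lfloor mp\rceil$. Define $\widetilde\Psi_i(x,p):=\one\{T_i(x)\le t\}$. By \eqref{eq:e2},
\begin{equation}\label{eq:close}
\|\widetilde\Psi(x,p)-\Psi(x,p)\|_1\le3\gamma m .
\end{equation}
Since $1/m\le\gamma$, \eqref{eq:e1} gives $(1-\eta)t\le p+5\gamma$ and $(1-\eta)(1-t)\le1-p+2\gamma$. By the product form of $K$,
\begin{equation}\label{eq:kernel}
K\big(t(x,p),t(y,q)\big)\le(1+O(\eta))K(p,q)+O(\gamma).
\end{equation}

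\emph{Step 2: fairness.}
Assume by symmetry that $t(x,p)\le t(y,q)$. By \eqref{eq:e3} and \eqref{eq:close}, $N_{10}\le((1+\eta)\bar d(x,y)/4+7\gamma)m$. Substituting into \eqref{eq:min} proves the fairness claim.

\emph{Step 3: a uniform second-moment bound.}
Define $Z_i:\Omega\to[-1,1]$ by $Z_i(x,t):=\one\{T_i(x)\le t\}-t$, and let $Z'$ be an independent copy of $Z$. Write $Z_i(\mu)$ and $Z_i(S)$ for the averages of $Z_i$ over a distribution $\mu$ and over a tuple $S$. Pairwise independence gives, for each fixed $\mu$,
\begin{equation}\label{eq:second}
\frac1m\sum_i\E\big[Z_i'(\mu)^2\big]=\E_{(x,t),(y,t')\sim\mu}\big[(1-\bar d(x,y))K(t,t')\big].
\end{equation}
We claim that with probability at least $0.95$, every distribution $\mu$ on $\Omega$ satisfies
\begin{equation}\label{eq:uniform}
\sum_iZ_i(\mu)^2\le(1+O(\eta))\sum_i\E\big[Z_i'(\mu)^2\big]+O(\gamma m).
\end{equation}

Let $\theta_j:=(1+\eta)^{-j}$, and let $\ell=O(\eta^{-1}\log\frac1\gamma)$ be the least index with $\theta_\ell^2\le\gamma$. For $1\le j\le\ell$, put $k_j:=\lceil2\ln(2/\gamma)/(\eta\theta_j)^2\rceil$, and note that $k_j\ge8j$. The functions $Z_i$ are independent. Apply \eqref{eq:chernoff} with $z=2k_jL$ to each $S\in\Omega^{k_j}$. Except with probability $\sum_je^{-k_jL}<0.05$, all $j$ and all such $S$ satisfy
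\begin{equation}\label{eq:tuples}
\#\{i:|Z_i(S)|\ge(1-\eta)\theta_j\}\le(1+\eta)\sum_i\Pr\big[|Z_i'(S)|\ge(1-\eta)\theta_j\big]+\frac{4k_jL}\eta .
\end{equation}

Fix such a $Z$ and any $\mu$, and draw $S\sim\mu^{k_j}$. By Hoeffding's inequality, the average over $S$ of any fixed function $\Omega\to[-1,1]$ is within $\eta\theta_j$ of its $\mu$-average, except with probability $\gamma$. Apply this to $Z_i$ and to each realization of $Z_i'$. Averaging \eqref{eq:tuples} over $S$ then gives
\begin{equation}\label{eq:levels}
\#\{i:|Z_i(\mu)|\ge\theta_j\}\le(1+\eta)\sum_i\Pr\big[|Z_i'(\mu)|\ge(1-2\eta)\theta_j\big]+3\gamma m+\frac{4k_jL}\eta .
\end{equation}

Put $w_j:=\theta_{j-1}^2-\theta_j^2\le3\eta\theta_j^2$ and $\psi(v):=\sum_{j=1}^\ell w_j\one\{|v|\ge\theta_j\}$. By telescoping, $\sum_jw_j\le1$, $\psi(v)\le(1+\eta)^2v^2$ for all real $v$, and $\psi(v)\ge v^2-\gamma$ for $|v|\le1$. Multiplying \eqref{eq:levels} by $w_j$ and summing yields
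\[
\sum_iZ_i(\mu)^2\le\frac{(1+\eta)^3}{(1-2\eta)^2}\sum_i\E\big[Z_i'(\mu)^2\big]+4\gamma m+\frac{4L}\eta\sum_{j=1}^\ell w_jk_j .
\]
Each $w_jk_j$ is $O(\eta^{-1}\log\frac1\gamma)$, so the last term is $O(L\eta^{-3}\log^2\frac1\gamma)=O(\gamma m)$. This proves \eqref{eq:uniform}.

\emph{Step 4: variance.}
Given $\nu$, let $\mu$ be the law of $(x,t(x,p))$ for $(x,p)\sim\nu$. This $\mu$ depends on the thresholds, which is allowed because \eqref{eq:uniform} holds for all $\mu$. The numbers $\E_\nu\widetilde\Psi_i$ and $Z_i(\mu)$ differ by a constant independent of $i$, so
\[
\Var_{i\sim[m]}\Big(\E_\nu\widetilde\Psi_i\Big)\le\frac1m\sum_iZ_i(\mu)^2 .
\]
Now apply \eqref{eq:uniform}, \eqref{eq:second}, and \eqref{eq:kernel}. Replacing $\widetilde\Psi$ by $\Psi$ costs at most $12\gamma$, by \eqref{eq:close} and \eqref{eq:var}.
\end{proof}

\subsection{The Two Choices of Hash Functions}\label{app:upper}
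\begin{proof}[Proof of Theorem~\ref{thm:lsh}]
Let $\bar x$ be the first of the $N$ centers that is within $\epsilon$ of $x$. Draw $m$ independent locality-sensitive hashes, and let $h_i(x)$ be the value of the $i$th at $\bar x$. Put $\eta':=\eta/4$. By \eqref{eq:chernoff} and a union bound, with probability at least $0.9$ all pairs of centers satisfy $\bar d\le(1+\eta')d+\epsilon$ and $1-\bar d\le(1+\eta')(1-d)+\epsilon$. Moving to the centers changes a distance by at most $2\epsilon$, so all pairs in $X$ satisfy
\[
\bar d\le(1+\eta')d+4\epsilon\qquad\text{and}\qquad1-\bar d\le(1+\eta')(1-d)+4\epsilon .
\]
Apply Lemma~\ref{lem:random} with parameters $\eta'$ and $\epsilon$, taking $\nu$ to be the law of $(x,f(x))$ under $\calD$. The fairness and variance bounds follow from $(\frac12+\eta')(1+\eta')\le\frac12+\eta$, $(1+\eta')^2\le1+\eta$, and $K\le1/4$. Lemma~\ref{lem:det} bounds the bias.
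\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walls}]
The number of walls separating $x$ from $y$ is
\[
W:=\big\|\lfloor mA(x)\rfloor-\lfloor mA(y)\rfloor\big\|_1,
\qquad\text{so}\qquad
\big|W-m\|A(x)-A(y)\|_1\big|\le M .
\]
Each wall has one label, so $m\bar d(x,y)\le W$. The first inequality now follows from Lemma~\ref{lem:det}.

The hashes depend only on the integer vector $\lfloor mA(x)\rfloor$, whose $\ell_1$ norm is at most $2mR$ when $m\ge M$. The number of such vectors is at most
\[
N:=2^M\binom{\lfloor2mR\rfloor+M}M\le(6eRm/M)^M .
\]
By taking $C_{R,\gamma}$ large, we can therefore make $m/\log(N/\gamma)$ exceed any prescribed function of $\gamma$, and ensure $M/m\le\gamma$.

For $I\subseteq[m]$, the probability that $h_i(x)=h_i(y)$ for all $i\in I$ is $(1-|I|/m)^W\le(e^{-W/m})^{|I|}$. So \eqref{eq:chernoff} applies. After a union bound over $N^2$ pairs, with probability at least $0.9$ all $x,y$ satisfy
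\[
1-\bar d(x,y)\le(1+\gamma)e^{-W/m}+\gamma\le e^{-\|A(x)-A(y)\|_1}+3\gamma .
\]
Fix such labels and apply Lemma~\ref{lem:random} with $\eta=\gamma$. This gives the second inequality with error $O(\gamma)$, and rescaling $\gamma$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In each case there is a map $A_0:X\to\RR^M$ with $M=O(n)$ and
\[
d(x,y)\le\|A_0(x)-A_0(y)\|_1\le4d(x,y).
\]
For the cube take $A_0(x)=x/n$. For the ball use \cite{ReR}. For the sphere use the Euclidean case together with $2d(x,y)\le\|x-y\|_2\le\pi d(x,y)$.

Translate so that $0\in A_0(X)$, and let $\lambda:=\ln(1/\gamma)$. Apply Proposition~\ref{prop:walls} to $A=\lambda A_0$, with $R=4\lambda$ and error $\gamma/2$. This gives the stated fairness. By convexity, $e^{-\lambda d}\le1-d+\gamma$ for $d\in[0,1]$, so the variance is at most $V(f,\calD)+\gamma/4+\gamma/2$. The bias is at most $\frac1{2m}\le\gamma$.

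For the last claim, take $m=\lceil Cn/\beta\rceil$, which exceeds $C_\gamma n$ once $\beta$ is small in terms of $\gamma$. Conversely, all three spaces have $\dim_{1/4}X\ge n/2$. If $\beta\le\gamma\le s/32$, then $\beta+2\gamma<s/8$, and Theorem~\ref{thm:lower} gives $|\calF|\ge n/(4\beta)$.
\end{proof}

\subsection{The Repair Lemma}\label{app:repair}
We use two known results.
\begin{itemize}
\item (Spencer \cite{Spe}.) There is an absolute constant $C_0$ such that for any $a_1,\dots,a_q\in[-1,1]^q$, some $z\in\{\pm1\}^q$ satisfies $|\langle a_j,z\rangle|\le C_0\sqrt q$ for all $j$.
\item (Chudnovsky \cite{Chu}; see also \cite{Mes} and \cite[Theorem 1.3]{BG}, where it is phrased for the complementary graph.) Suppose that for every set of at most $2n$ vertices of a finite graph, some vertex is equal or adjacent to each of them. Then the clique complex of the graph is $(n-1)$-connected.
\end{itemize}

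\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Put $\kappa:=(n+C_0\sqrt{2n})/2$. For $Q\subseteq\{0,1\}^m$, let $\VR(Q)$ be the complex whose simplices are the subsets of $Q$ of Hamming diameter at most $\kappa$.

\emph{Step 1: connectivity.}
Let $Q$ be a subcube of dimension $n'\le n$, identified with $\{\pm1\}^{n'}$. The Hamming distance between $a$ and $z$ is $(n'-\langle a,z\rangle)/2$. Spencer's theorem, after padding with zeros to $q=2n$, shows that any $2n$ points of $Q$ are within $\kappa$ of a single point of $Q$. Hence $\VR(Q)$ is $(n-1)$-connected.

\emph{Step 2: local subcubes.}
Triangulate $P$ so finely that any two profiles on a closed simplex are within distance $J$. Let $u:P\to[0,1]^m$ agree with $\Phi$ at the vertices and be linear on simplices. Then $\|u(x)-\Phi(x)\|_1\le J$ for all $x$.

The projection of $u(P)$ onto any $n+1$ coordinates has measure zero. So we can choose $\theta\in[\frac13,\frac23]^m$ such that each point of $P$ lies in at most $n$ of the closed sets $E_i:=\{x:u_i(x)=\theta_i\}$. Each point then has a neighborhood meeting at most $n$ of these sets. By the Lebesgue number lemma, we can subdivide so that every closed simplex $\sigma$ meets at most $n$ of them.

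Define a subcube $Q_\sigma$ as follows. Coordinate $i$ is free if $\sigma$ meets $E_i$. Otherwise it is fixed to $\one\{u_i>\theta_i\}$, which is constant on the connected set $\sigma$. Then $\dim Q_\sigma\le n$, and $Q_\tau\subseteq Q_\sigma$ for every face $\tau$ of $\sigma$.

\emph{Step 3: a continuous selection.}
We build a continuous map $G:P\to\VR(\{0,1\}^m)$ with $G(\sigma)\subseteq\VR(Q_\sigma)$ for every $\sigma$. Send each vertex $v$ to any point of $Q_v$. Suppose $G$ is defined on the boundary of a $j$-simplex $\sigma$, where $1\le j\le n$. This boundary is a $(j-1)$-sphere mapped into $\VR(Q_\sigma)$, so by Step 1 the map extends over $\sigma$ inside $\VR(Q_\sigma)$. Induction on $j$ completes the construction.

\emph{Step 4: rounding.}
Let $\Phi'(x)$ be the lexicographically first vertex of largest barycentric weight in $G(x)$. This map is Borel, and the weight in question is at least $2^{-m}$. By uniform continuity, there is $\delta>0$ such that $\Phi'(x)$ has positive weight in $G(y)$ whenever $y$ is within $\delta$ of $x$. Then $\Phi'(x)$ and $\Phi'(y)$ lie in a common simplex, so the jump of $\Phi'$ is at most $\kappa$.

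Finally, let $x\in\sigma$, so that $\Phi'(x)\in Q_\sigma$. If $\Phi'_i(x)\ne\Phi_i(x)$ in a fixed coordinate of $Q_\sigma$, then $|u_i(x)-\Phi_i(x)|\ge1/3$. There are at most $3J$ such coordinates, and at most $n$ free ones.
\end{proof}

\subsection{The Sharp Constant}\label{app:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the lower bound, choose $r$ with $\dim_rX=n$ and put $s:=\min_Xf(1-f)>0$. Theorem~\ref{thm:lower} applies whenever $\beta,\gamma<rs/6$.

For the upper bound, let $\gamma\le1/4$. Since $\dim_\gamma X\le n$, there is a continuous map $g$ from $X$ to a compact polyhedron $P\subset\RR^M$ of dimension at most $n$ that separates all pairs with $d(x,y)\ge\gamma$. By compactness, we may dilate $P$ so that $\|g(x)-g(y)\|_1\ge\ln(1/\gamma)$ for all such pairs. Considering the cases $d\ge\gamma$ and $d<\gamma$ separately gives
\begin{equation}\label{eq:dilate}
e^{-\|g(x)-g(y)\|_1}\le1-d(x,y)+\gamma\qquad\text{for all }x,y\in X .
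\end{equation}

For all large $m$, apply Proposition~\ref{prop:walls} to the inclusion $P\subset\RR^M$ with error $\gamma/4$. The resulting map $\Psi:P\times[0,1]\to\{0,1\}^m$ has jump at most $2M+1$. By \eqref{eq:dilate}, the family with profiles $\Psi(g(x),f(x))$ has variance at most $V(f,\calD)+\gamma/2$ for every $\calD$. Its bias is at most $\frac1{2m}$.

Apply Lemma~\ref{lem:repair} on $P\times[0,1]$, which has dimension at most $n+1$. We obtain $\Psi'$ with jump at most $\kappa:=\frac{n+1}2+C\sqrt{n+1}$. At each point, $\Psi'$ differs from $\Psi$ in at most $6M+n+4$ coordinates, a number independent of $m$.

Let $\calF$ have profiles $\Psi'(g(x),f(x))$. By \eqref{eq:var}, it is $\gamma$-accurate for all $m\ge m_0(X,\gamma)$. Its jump is at most $\kappa$, because $x\mapsto(g(x),f(x))$ is uniformly continuous. For small $\beta$ we may take $m=\lceil\kappa/\beta\rceil\ge m_0$. Then $\calF$ is $(\alpha,\beta,d)$-fair for some finite $\alpha$, and $m\le(\kappa+1)/\beta\le(n+C'\sqrt n)/(2\beta)$ for an absolute constant $C'$.
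\end{proof}

\end{document}
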